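\documentclass[11pt,notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Structural Zeros and the Mixing Time of Weighted Swaps\\ on Fixed Margin Binary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary matrices with fixed row and column sums are commonly sampled by checkerboard swaps.
Fout, Fosdick \& Hitt showed that a weighted swap chain converges to its target when the structural zeros are monotonic.
Here we determine, for every pattern of structural zeros, how long convergence can take.
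The answer depends on one integer, the \emph{separation} $\lambda$ of the pattern.
Suppose swaps connect the $m\times n$ matrices for all margins, and the positive weights lie within a factor $K$ of one another.
We prove that the relaxation time is at most $(Kmn)^{O(\lambda)}$ for all margins and weights, and at least $K^{\lambda/2-O(1)}/\mathrm{poly}(\lambda)$ for some.
The same holds for swaps along longer loops of bounded length.
Consequently, for any family of such patterns closed under taking submatrices and any fixed $K>1$, worst-case mixing is polynomial if $\lambda$ is bounded and exponential otherwise.
For patterns made of blocks of arbitrary size, polynomial mixing holds exactly when each connected component is monotonic, even if all positive weights are equal.
\end{abstract}

\section{Introduction}

In 1979, Connor \& Simberloff~\cite{CS} tested claims about competition among island birds by comparing a table of species occurrences with random tables.
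Their random tables kept the observed row and column totals, and barred each species from islands of unsuitable size.
Barred cells of this kind are called \emph{structural zeros}.
A more flexible null model, studied by Harrison \& Miller~\cite{HM}, gives every cell a weight, with weight 0 marking a structural zero.

Fout, Fosdick \& Hitt~\cite{FFH} adapted the checkerboard swap and curveball algorithms to this model.
Their main result is that both chains converge to the intended distribution when the structural zeros are \emph{monotonic}, which means that the sets of permitted cells in the rows are nested.
The result gives no rate of convergence and does not cover other patterns.

In this paper we characterize the patterns of structural zeros on which weighted swaps mix in polynomial time for all margins.

\subsection{Review of Convergence Results}
Earlier results concern either whether a swap chain converges or how quickly it does so.

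\subsubsection{Irreducibility}
Without structural zeros, swaps connect all matrices with given margins, and Brualdi~\cite{Bru} bounded the number of swaps needed.
Rao et al.~\cite{RJB} handled a zero diagonal by adding moves on six cells.
Connecting sets of moves for general patterns were found by Aoki \& Takemura~\cite{AT} for integer tables and by Hara \& Takemura~\cite{HT} for binary tables; see also Berger~\cite{Ber}.
For unit margins, Dyer, Jerrum \& M\"uller~\cite{DJM} showed that the chordal bipartite graphs form the largest hereditary class on which swaps are irreducible.
Irreducibility is therefore well understood.

\subsubsection{Mixing Times}
Kannan, Tetali \& Vempala~\cite{KTV} conjectured that unweighted swaps without structural zeros mix in polynomial time for all margins.
For many years this was known only under regularity or stability assumptions on the margins~\cite{EGM}.
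Fu, Qin \& Wang~\cite{FQW} proved the conjecture in 2026, with a sharp bound on the spectral gap, and a later preprint~\cite{OAI} treats simple undirected graphs.
Both theorems concern the uniform distribution with no prescribed set of forbidden edges.
Nie, Wang \& Zhang~\cite{NWZ} transferred the bound of~\cite{FQW} to a loop sampler, and left open its mixing time when the diagonal is forbidden.

The work closest to our question is that of Dyer et al.~\cite{DJM}, who consider unit margins and equal weights.
They prove polynomial mixing when the permitted cells lie between two staircases.
They also describe a pattern, due to Matthews and to Blumberg, on which mixing is exponentially slow.
Such examples are obstacles for swap chains specifically, since the annealing algorithm of Jerrum, Sinclair \& Vigoda~\cite{JSV} yields a polynomial time sampler for every pattern.

\subsection{Arbitrary Structural Zeros}
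We regard the permitted cells as the edges of a bipartite graph.
Suppose a cycle of this graph contains two long stretches with no edge between them.
Then some choice of margins forces the chain to commit to one stretch or the other, and it rarely switches.
Our main theorem says that, apart from reducibility and extreme weights, this is the only obstruction to rapid mixing for all margins.

Section~\ref{sec:main} defines the chain and states the results.
Section~\ref{sec:small} gives patterns on which mixing is fast, and Section~\ref{sec:example} gives a simple pattern on which it is very slow.
The main proofs are in the appendices, and do not use the result of~\cite{FQW}.

\section{Mixing of Weighted Swaps}\label{sec:main}

\subsection{Probability Model}
Let $W=(w_{ij})$ be a non-negative $m\times n$ matrix.
Its \emph{pattern} is the bipartite graph $G$ on the rows and columns which has an edge $ij$ whenever $w_{ij}>0$.
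We write $N=m+n$ for the number of vertices and $M\le N^2/4$ for the number of edges.
The \emph{ratio} of $W$ is its largest entry divided by its smallest positive entry.

Given row and column sums, let $\Omega$ be the set of binary matrices with those margins whose 1's all lie on edges of $G$.
We consider only margins for which $\Omega$ is non-empty.
As in~\cite{HM,FFH}, the target distribution on $\Omega$ is
\begin{equation}\label{eq:model}
\P(A)=\frac{w(A)}{\kappa},\qquad w(A)=\prod_{ij:\,a_{ij}=1}w_{ij},\qquad \kappa=\sum_{A\in\Omega}w(A).
\end{equation}
We assume that $G$ contains a cycle, since otherwise $\Omega$ has one element.
Paths and cycles have no repeated vertices, and $d_H$ denotes Hamming distance.

\subsection{Weighted Swap Algorithm}
Fix an integer $q\ge2$.
Algorithm~\ref{alg:swap} defines the \emph{$q$-swap chain}, which moves at most $q$ 1's around a loop.
For $q=2$ it is the weighted checkerboard swap chain of~\cite{FFH}.
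For $q=3$ it includes the moves of Rao et al., an extension suggested in~\cite{FFH}.

\begin{algorithm}[ht]
\caption{One Step of the $q$-Swap Chain from $A$}\label{alg:swap}
Draw $p$ uniformly from $\{2,\dots,\min(q,N)\}$, and stay at $A$ if it has fewer than $p$ 1's\;
Draw uniformly an ordered list $(i_1,j_1),\dots,(i_p,j_p)$ of distinct cells holding 1's, and put $j_{p+1}=j_1$\;
Stay at $A$ unless the $i_t$ are distinct, the $j_t$ are distinct, and every cell $(i_t,j_{t+1})$ holds a 0\;
Form $B$ by moving the 1 at $(i_t,j_t)$ to $(i_t,j_{t+1})$ for every $t$\;
Go to $B$ with probability $w(B)/(w(A)+w(B))$, and otherwise stay at $A$\;
\end{algorithm}

The \emph{relaxation time} of a reversible chain is $\tau=1/(1-\beta)$, where $\beta$ is its second largest eigenvalue; we put $\tau=1$ if there is only one state.
The $q$-swap chain is reversible for~\eqref{eq:model} and has no negative eigenvalues (Appendix~\ref{app:irr}).
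If $W$ has ratio at most $K$, every state has probability at least $(2K)^{-M}$.
By the standard spectral bound~\cite[Chapter~12]{LP}, the chain is then within total variation distance $\varepsilon$ of $\P$, from any start, after
\[
\big\lceil \tau\,\big(M\log(2K)+\log(1/\varepsilon)\big)\big\rceil
\]
steps.
Conversely, the mixing time is at least a constant multiple of $\tau-1$.
We write $\tau_q(G,K)$ for the supremum of the relaxation time of the $q$-swap chain over all margins and all weight matrices with pattern $G$ and ratio at most $K$.

\subsection{Structural Zeros}
Call $G$ \emph{$q$-admissible} if it has no chordless cycle with more than $2q$ vertices.
The 2-admissible patterns are the chordal bipartite graphs.
The following criterion is essentially known~\cite{HT,DJM}.
We prove it in Appendix~\ref{app:irr} because we need a quantitative form.

\begin{proposition}\label{prop:irr}
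The $q$-swap chain is irreducible for all margins if and only if $G$ is $q$-admissible.
\end{proposition}

The speed of the chain depends on a different feature of $G$.

\begin{definition}
Two paths in $G$ are \emph{separated} if they share no vertex and no edge of $G$ joins them.
The \emph{separation} $\lambda(G)$ is the largest $\ell$ such that some cycle of $G$ contains two separated subpaths with $\ell$ vertices each.
\end{definition}

We always have $1\le\lambda\le N/2-1$.
Deleting two opposite vertices from a chordless cycle with $2p$ vertices shows that $p\le\lambda+1$, so every pattern is $(\lambda+1)$-admissible.
A pattern is monotonic exactly when it has no two separated edges, and in that case $\lambda=1$.
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be a $q$-admissible pattern with separation $\lambda$, and let $K\ge1$. Then
\begin{equation}\label{eq:main}
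\frac{K^{(\lambda+1)/2-q}}{2(2\lambda+2)^{2q+1}}\;\le\;\tau_q(G,K)\;\le\;(KN^2)^{370(\lambda+1)}.
\end{equation}
Moreover, there are margins and weights of ratio at most $K$ for which the lower bound holds for every $\P$-reversible chain on $\Omega$ that alters at most $q$ rows in a step.
\end{theorem}

\noindent
The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.
For $K\ge N$ they give
\[
K^{\lambda/2-3q-1}\le\tau_q(G,K)\le K^{1110(\lambda+1)}.
\]
Thus for fixed $q$ the exponent is linear in $\lambda$ for each individual pattern.
In particular, an arbitrary family of $q$-admissible patterns has relaxation time polynomial in $N$ and $K$ if and only if its separation is bounded.
For families closed under taking submatrices, the same criterion applies at every fixed $K>1$.

\begin{corollary}\label{cor:tri}
Fix $q\ge2$ and $K>1$, and let $\mathcal F$ be a family of patterns closed under deleting rows and columns. Exactly one of the following holds.
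\begin{enumerate}
\item Some member is not $q$-admissible, and the $q$-swap chain on it is reducible for some margins.
\item All members are $q$-admissible and $\lambda$ is unbounded on $\mathcal F$. Then there are arbitrarily large $G\in\mathcal F$ with $\tau_q(G,K)\ge K^{N/12-q}/(2N^{2q+1})$.
\item All members are $q$-admissible and $\lambda$ is bounded on $\mathcal F$. Then $\tau_q(G,K)$ is bounded on $\mathcal F$ by a polynomial in $N$.
\end{enumerate}
\end{corollary}

Structural zeros are often assigned by type, as when certain kinds of species cannot live on certain kinds of island.
A \emph{blow-up} of a bipartite graph $G_0$ is obtained by replacing each row and each column with one or more copies.
Here $G_0$ may be acyclic.
For blow-ups the monotonic condition of~\cite{FFH} is necessary in each component, and unequal weights are not needed to show it.

\begin{theorem}\label{thm:block}
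If every connected component of $G_0$ is monotonic, then every blow-up $G$ of $G_0$ satisfies $\tau_2(G,K)\le(KN^2)^{740}$.
Otherwise there are arbitrarily large blow-ups, with margins, such that when all positive weights equal 1, every $\P$-reversible chain altering at most $q$ rows in a step has relaxation time at least $c\,2^{N/4}/N^{2q+1}$.
The constant $c>0$ depends only on $G_0$.
\end{theorem}

\noindent
Corollary~\ref{cor:tri} and Theorem~\ref{thm:block} are proved in Appendix~\ref{app:lower}.

\subsection{Weighted Curveball Algorithm}
A curveball trade alters two rows, so our lower bounds with $q=2$ apply to it.
Whether the upper bound applies depends on how trades are drawn.
The weighted curveball of~\cite{FFH} proposes a uniformly random trade and accepts it as in the last line of Algorithm~\ref{alg:swap}.
The \emph{heat-bath curveball} chooses two rows uniformly and redraws them from $\P$ conditional on all other rows.

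\begin{proposition}\label{prop:curve}
On a 2-admissible pattern with weights of ratio at most $K$, the heat-bath curveball has relaxation time at most $m^2\tau_2(G,K)$.
The weighted curveball of~\cite{FFH} can have relaxation time exponential in $n$ for any fixed $K>1$, even with two rows and no structural zeros.
\end{proposition}

\noindent
The proof is in Appendix~\ref{app:curve}.

\section{Patterns of Small Separation}\label{sec:small}
Bounded separation survives substantial departures from monotonicity.
In both examples below, Theorem~\ref{thm:main} applies with $q=\lambda+1$.

\subsection{Scattered Additional Zeros}
Start from a monotonic pattern, such as the time ordering in a citation network, and forbid any further set of cells that contains no complete $t\times t$ submatrix.
Then $\lambda\le4t-3$.

To see this, suppose two paths with $4t-2$ vertices are separated, and choose $2t-1$ disjoint edges in each.
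Order the $4t-2$ rows of these edges by inclusion of their neighborhoods in the monotonic pattern.
The upper half contains $t$ rows from one path, so the lower half contains $t$ rows from the other.
In the monotonic pattern, the columns matched to the latter rows are adjacent to all of the former rows.
Hence a $t\times t$ submatrix was forbidden, which is a contradiction.

\subsection{Exceptional Rows and Columns}
Add to a monotonic pattern $g$ rows or columns with arbitrary structural zeros.
A path with $2g+2$ vertices contains $g+1$ disjoint edges, and so contains an edge of the monotonic pattern.
No two such edges are separated.
Therefore $\lambda\le2g+1$.

\section{Example: Two Archipelagos}\label{sec:example}
Consider two groups of $j+1$ species.
Each group has its own archipelago of $j$ islands, which is closed to the other group, and two further islands are open to all.
The matrix is $n\times n$ with $n=2j+2$, and its pattern is a blow-up of
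\[
\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}.
\]
Among any three rows two have the same neighborhood, so the pattern is 2-admissible and checkerboard swaps converge for all margins.
The permitted cells lie between two staircases, so with unit margins and equal weights they mix in polynomial time~\cite{DJM}.

Now keep equal weights, but give each group the row sums $1,\dots,j+1$ and each archipelago the column sums $1,\dots,j$.
Give the shared islands the column sums $1$ and $n-1$.
We show in Appendix~\ref{app:lower} that $|\Omega|=2F_n$, where $F_n$ is the $n$th Fibonacci number, and that the checkerboard and curveball chains have
\[
\tau\ge F_n/n .
\]
For a $100\times100$ matrix this exceeds $3\times10^{18}$.
The polynomial bound of~\cite{DJM} therefore does not extend to general margins.

\section{Discussion}
Irreducibility of swap chains is decided by the chordless cycles of the pattern, and we have shown that their worst-case speed is decided by its separation.
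The separation does not depend on the observed matrix.
For fixed $\ell\ge2$ one can test whether $\lambda\ge\ell$ in polynomial time, by listing all pairs of separated paths with $\ell$ vertices and using a maximum flow to look for two disjoint paths that complete them to a cycle.

The constant 370 has not been optimized and is too large to guide the length of a simulation.
With equal weights and no structural zeros, the bound of~\cite{FQW} is far smaller than ours.
Our lower bounds concern the worst margins, so a chain may still mix quickly on a particular dataset with large separation.
Finally, Corollary~\ref{cor:tri} requires $K>1$.
For equal weights we have classified blow-ups, but not all families closed under taking submatrices.

\appendix

\section{Proof of reversibility and irreducibility}\label{app:irr}

\textbf{Orientations.}
We identify a binary matrix supported on $G$ with an orientation of $G$.
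The edge $ij$ points from row $i$ to column $j$ if the entry is 1, and the other way if it is 0.
Then $\Omega$ is the set of orientations with a prescribed out-degree vector $d$.
For an edge set $F$, let $X^F$ be the orientation $X$ with $F$ reversed.
If $C$ is a directed cycle of $X$, then $C[u,v]$ is its directed subpath from $u$ to $v$.

The moves of Algorithm~\ref{alg:swap} with positive probability are the reversals of directed cycles of length at most $2q$.
If $X,Y\in\Omega$, the edges on which they differ, oriented as in $X$, form a \emph{balanced} digraph: in-degree equals out-degree at each vertex.
These edges can therefore be partitioned into directed cycles.

\textbf{Detailed Balance.}
A reversal of a cycle of length $2p$ is proposed by exactly $p$ lists, and so is its inverse.
All states have the same number of 1's, so the probability $\rho_{AB}$ of proposing $B\in\Omega$ from $A\in\Omega$ is symmetric.
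Hence
\[
\P(A)\,p_{A\to B}=\rho_{AB}\frac{\P(A)\P(B)}{\P(A)+\P(B)}\qquad(A\ne B)
\]
is symmetric too, where $p_{A\to B}$ is the transition probability.
By the Cauchy--Schwarz inequality, the Dirichlet form satisfies
\[
\sum_{\{A,B\}}\P(A)p_{A\to B}\big(f(A)-f(B)\big)^2\le\sum_{\{A,B\}}\rho_{AB}\big(\P(A)f(A)^2+\P(B)f(B)^2\big)\le\sum_A\P(A)f(A)^2 .
\]
So all eigenvalues are non-negative.

\textbf{Irreducibility.}
The next lemma proves sufficiency in Proposition~\ref{prop:irr}.

\begin{lemma}\label{lem:chord}
Any $X,Y\in\Omega$ are joined by a sequence of reversals of chordless directed cycles in which every state is within distance $\frac32d_H(X,Y)$ of $X$.
\end{lemma}

\begin{proof}
It suffices to show that a directed cycle $C$ of length $2p$ can be reversed by chordless reversals that together touch at most $3p-2$ edges.
This is clear if $C$ is chordless.
Otherwise let $b\to a$ be a chord.
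Reverse the cycle formed by $C[a,b]$ and the chord, and then the cycle formed by $C[b,a]$ and the reversed chord.
The net effect is to reverse $C$.
These cycles have lengths $2p_1,2p_2<2p$ with $p_1+p_2=p+1$, and they share an edge.
By induction at most $(3p_1-2)+(3p_2-2)-1=3p-2$ edges are touched.
\end{proof}

For necessity, let $C$ be a chordless cycle with more than $2q$ vertices.
Order the vertices of $G$ with those of $C$ first.
Orient $C$ cyclically, and every other edge from its earlier end to its later end.
The only directed cycle is $C$, so the corresponding margins admit exactly two states, and no move joins them. \qed

\section{Proof of the upper bound}\label{app:upper}

Scale the positive weights to lie in $[1,K]$, which does not change $\P$, and put
\[
k=\lambda+1,\qquad \Gamma=KN^2 .
\]
For a set $\cT$ of orientations with arbitrary out-degrees, let $w(\cT)$ be its total weight.
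Let $\cT^{+r}$ be the set of orientations within distance $r$ of $\cT$.
Reversing one edge multiplies the weight by at most $K$, and $1+MK\le\Gamma$, so
\begin{equation}\label{eq:ball}
w(\cT^{+r})\le\Gamma^r\,w(\cT).
\end{equation}
For $S\subseteq\Omega$ define
\[
\partial S=\{X\in S:\ d_H(X,Y)\le48k\text{ for some }Y\in\Omega\setminus S\}.
\]
This set does not depend on the weights.

We first show that a long cycle can be reversed in short steps of a special form.
We then use these steps to bound $\P(\partial S)$ from below when $S$ has moderate probability.
That argument discards a small set of atypical states, so it does not apply to small sets.
We reach those by changing the weights at random, and finish with Cheeger's inequality.

\textbf{Reversing a Long Cycle.}
We use the mountain climbing theorem~\cite{Whi} in the following form.
Let $f,g:[0,1]\to[0,1]$ be continuous and piecewise linear, with no constant pieces, and suppose both fix 0 and 1.
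Then there are continuous $\phi,\psi:[0,1]\to[0,1]$, fixing 0 and 1, with $f\circ\phi=g\circ\psi$.
This theorem was applied to Markov chains on matchings in~\cite{BRVV,DJM}.
Our heights will be scores in a tournament, and the two claims below adapt Landau's argument~\cite{Lan} that a player reaches any player of no greater score in two steps.

\begin{lemma}\label{lem:sweep}
Let $C$ be a directed cycle of $X\in\Omega$.
There is a sequence in $\Omega$ from $X$ to $X^C$ whose consecutive terms are at distance at most $48k$, with the following property.
For each term $Z\notin\{X,X^C\}$ there are distinct vertices $u,v$ of $C$ such that
\begin{enumerate}
\item[(a)] $d_H(Z,X^{C[u,v]})\le32k$, and
\item[(b)] $X$ has a directed path from $u$ to $v$ with at most $4k$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
If $C$ has length at most $48k$, take the sequence $X,X^C$.
Otherwise cut its vertices, in order, into $L\ge48$ blocks $B_i$, indexed modulo $L$, each with between $k$ and $2k-1$ vertices.
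For distinct blocks write $i\to j$ if $X$ has an arc from $B_i$ to $B_j$.
Since $k>\lambda$, at least one of $i\to j$ and $j\to i$ holds.
Let $s(i)$ be the number of blocks $j\neq i$ with $i\to j$.
In both claims, $i$ and $j$ are integers with $3\le j-i\le L-3$.

\emph{Claim 1. If $s(i)\le s(j)$, there are $a\in B_{i-1}\cup B_i\cup B_{i+1}$ and $b\in B_j$ such that $X^{C[a,b]}$ is within distance $4k$ of $\Omega$.}

It suffices to find a directed path from $b$ to $a$ in $X^{C[a,b]}$ with at most $4k$ edges, since reversing it restores the out-degrees.
Note that an arc of $X$ with tail $b$ or head $a$ does not belong to $C[a,b]$, and so keeps its direction.
If $j\to t$ for some $t\in\{i-1,i,i+1\}$, a single arc is the required path.

Otherwise $i\to j$.
Define
\[
\sigma(t)=\begin{cases}t-1,& i+2\le t\le j-1,\\ t+1,& j+1\le t\le i+L-2.\end{cases}
\]
Modulo $L$, this map is injective, is defined at every $t$ with $j\to t$, and takes neither of the values $i,j$.
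If $j\to t$ always implied $i\to\sigma(t)$, we would have $s(i)\ge s(j)+1$.
So some $t$ has $j\to t$ and $\sigma(t)\to i$.
Choose an arc $b\to b'$ from $B_j$ to $B_t$ and an arc $a'\to a$ from $B_{\sigma(t)}$ to $B_i$.
In $X^{C[a,b]}$ both sides of $C$ are directed from $b$ to $a$, so $C$ leads from $b'$ to $a'$ inside $B_t\cup B_{\sigma(t)}$.
With the two chosen arcs, this gives the required path.

\emph{Claim 2. If $s(i)\ge s(j)$, then $X$ has a directed path with at most $4k$ edges from some $u\in B_i$ to some $v\in B_{j-1}\cup B_j$.}

This is clear if $i\to j-1$ or $i\to j$.
Otherwise every $t$ with $i\to t$ has $t+1\notin\{j,j+1\}$.
Also $j\to j+1$, by an arc of $C$.
If $i\to t$ always implied $j\to t+1$, we would have $s(j)\ge s(i)+1$.
So some $t$ has $i\to t$ and $t+1\to j$.
Join the two corresponding arcs along $C$ inside $B_t\cup B_{t+1}$.
The resulting directed walk contains the required path.

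\emph{The sequence.}
Place the vertices of $C$ in order on the real line, repeated with period $L$, so that $B_i$ lies in $[i,i+1)$.
For real $x\le y\le x+L$, let $X[x,y)$ be obtained from $X$ by reversing the arcs of $C$ whose tails lie in $[x,y)$.
For a positive integer $r$, an interval of length at most $r$ meets at most $r+1$ blocks. Hence
\begin{equation}\label{eq:move}
d_H\big(X[x,y),X[x',y')\big)\le4k(r+1)\qquad\text{if }|x-x'|\le r\text{ and }|y-y'|\le r.
\end{equation}

Perturb the $L$ scores so that they become distinct and strict inequalities are kept.
Interpolate linearly to get an $L$-periodic function $h$ on the real line.
Apply the mountain climbing theorem to the two stretches of $h$ that run from a global minimum to the nearest global maximum on its left and on its right.
This gives a continuous curve of pairs $(x,y)$ with $h(x)=h(y)$ and $0\le y-x\le L$.
It starts with $y=x$ and ends with $y=x+L$.
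Choose finitely many points along the curve, including its ends, so that each coordinate changes by at most 1 between consecutive points.

To each chosen point we assign a state $Z\in\Omega$ with
\begin{equation}\label{eq:near}
d_H\big(Z,X[x,y)\big)\le20k.
\end{equation}
If $y-x<5$ take $Z=X$, and if $y-x>L-5$ take $Z=X^C$.
In these cases the distance is at most $12k$.
Otherwise, because $h(x)=h(y)$, there are $i,i'\in\{\lfloor x\rfloor,\lceil x\rceil\}$ and $j,j'\in\{\lfloor y\rfloor,\lceil y\rceil\}$ with
\[
s(i)\le s(j),\qquad s(i')\ge s(j').
\]
Both $j-i$ and $j'-i'$ lie in $[3,L-3]$.
Claim~1 for $(i,j)$ gives vertices $a,b$ whose positions are within 3 of $x,y$ respectively, and a state $Z$ within distance $4k$ of $X^{C[a,b]}$.
Then~\eqref{eq:move} with $r=3$ gives~\eqref{eq:near}.
Claim~2 for $(i',j')$ gives $u,v$ satisfying (b), with positions within 2 of $x,y$ respectively.
Now~\eqref{eq:near} and~\eqref{eq:move} with $r=2$ give (a).
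Finally, consecutive states are at distance at most $20k+8k+20k$.
\end{proof}

\textbf{Perturbed Margins.}
For distinct vertices $u,v$, let $\Omega_{uv}$ be the set of orientations whose out-degree vector is obtained from $d$ by subtracting 1 at $u$ and adding 1 at $v$.
Put $\kappa_{uv}=w(\Omega_{uv})$.
Reversing a directed path from $u$ to $v$ in a member of $\Omega$ gives a member of $\Omega_{uv}$.

\begin{lemma}\label{lem:concave}
$\kappa_{uv}\kappa_{vu}\le\kappa^2$.
\end{lemma}

\begin{proof}
A polynomial is \emph{stable} if it is identically zero or has no zero at which all variables have positive imaginary part.
Stability is preserved by differentiation and by setting a variable to a real value~\cite[Lemma~2.4]{Wag}.
Take one variable for each vertex, and let $F$ be the product of $w_{ij}z_i+z_j$ over all edges, where $i$ is the row and $j$ the column.
Then $F$ is stable and homogeneous.
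Its coefficients are the total weights of the orientations with each out-degree vector.
Extract the coefficient of $\prod_{x\ne u,v}z_x^{d_x}$ and set $z_v=1$.
The result is a non-zero real stable polynomial in $z_u$, so all its roots are real.
Its coefficients in degrees $d_u-1,d_u,d_u+1$ are $\kappa_{uv},\kappa,\kappa_{vu}$.
Newton's inequalities give the claim.
\end{proof}

\textbf{A Random Cycle Decomposition.}
We will exchange cycles between two independent states, following the encoding method of Jerrum \& Sinclair~\cite{JS} and Kannan et al.~\cite{KTV}.
Lemma~\ref{lem:sweep} needs cycles without repeated vertices.
To obtain them we use an identity from the theory of heaps of cycles~\cite{CF,Vie}, whose proof we include.
For a collection $\cD$ of cycles, let $\alpha(\cD)$ be the number of acyclic orientations of the graph on $\cD$ in which two cycles are adjacent when they share a vertex.
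This number does not depend on the directions of the cycles.

\begin{lemma}\label{lem:heap}
In a loopless balanced directed multigraph with out-degrees $\delta_x$,
\[
\sum_{\cD}\alpha(\cD)=\prod_x\delta_x!\,,
\]
where $\cD$ ranges over the partitions of the arcs into directed cycles, with cycles of length two allowed.
\end{lemma}

\begin{proof}
A \emph{stacking} is a choice of a linear order on the out-arcs at every vertex, so the right side counts stackings.
A partition $\cD$ together with an acyclic orientation orders the cycles through each vertex, and thus produces a stacking.
We show by induction on the number of arcs that each stacking is produced exactly once.
This is trivial if there are no arcs.

Given a stacking, follow first out-arcs until they close a directed cycle $C$.
Consider any $\cD$ and acyclic orientation producing the stacking.
Extend the orientation to a linear order on $\cD$, and let $C'$ be the earliest cycle meeting $C$.
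At a vertex common to $C$ and $C'$, the cycle $C'$ uses the first out-arc, whose head is again a common vertex.
Hence $C'=C$, and $C$ is a source of the acyclic orientation.
Deleting $C$ is therefore a bijection onto the ways of producing the stacking with the arcs of $C$ removed; the inverse adds $C$ as a source.
By induction there is exactly one such way.
\end{proof}

Let $X,Y$ be independent with law $\P$.
Let $J$ be the set of edges on which they differ, and let $2\delta_x$ be the degree of $x$ in $J$.
Given $X$ and $Y$, choose a partition $\cD$ of $J$ into cycles that are directed in $X$, with probability $\alpha(\cD)/\prod_x\delta_x!$.
We regard the members of $\cD$ as sets of undirected edges.
The probability of an outcome $(X,Y,\cD)$ is
\begin{equation}\label{eq:law}
\frac{w(X)w(Y)}{\kappa^2}\cdot\frac{\alpha(\cD)}{\prod_x\delta_x!}.
\end{equation}
Reversing a subset of $J$ in both $X$ and $Y$ exchanges their entries on that subset.
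It therefore preserves both $J$ and $w(X)w(Y)$.

\begin{lemma}\label{lem:count}
Let $u\ne v$, and let $\cT$ be a set of orientations.
The probability that some $C\in\cD$ passes through $u$ and $v$ and satisfies $X^{C[u,v]}\in\cT$ is at most $N^2w(\cT)\kappa_{vu}/\kappa^2$.
\end{lemma}

\begin{proof}
Given such a quadruple $(X,Y,\cD,C)$, reverse the edges of $C[u,v]$ in both states.
This gives $X'\in\cT\cap\Omega_{uv}$ and $Y'\in\Omega_{vu}$.
In $X'$ the cycle $C$ consists of two directed paths from $v$ to $u$.
Orient $J$ as in $X'$ and add two labelled arcs $e_1,e_2$ from $u$ to $v$.
The resulting multigraph $J'$ is balanced and is determined by $(X',Y')$.
Its out-degrees are $\delta_u+1$ at $u$, $\delta_v+1$ at $v$, and $\delta_x$ elsewhere.

Close the reversed path with $e_1$ and the other path with $e_2$.
Replacing $C$ by these two cycles turns $\cD$ into a partition $\cD'$ of $J'$ into directed cycles.
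The triple $(X',Y',\cD')$ determines the original quadruple.

Moreover $\alpha(\cD)\le\alpha(\cD')$.
Indeed, extend an acyclic orientation for $\cD$ to a linear order, and put the two new cycles consecutively in the place of $C$.
This gives an acyclic orientation for $\cD'$.
The original can be recovered from it, because any cycle meeting $C$ meets one of the new cycles.

Now sum~\eqref{eq:law} over the quadruples with a given $(X',Y')$.
By Lemma~\ref{lem:heap} applied to $J'$, the sum is at most
\[
(\delta_u+1)(\delta_v+1)\frac{w(X')w(Y')}{\kappa^2}\le N^2\,\frac{w(X')w(Y')}{\kappa^2}.
\]
Summing over $X'\in\cT$ and $Y'\in\Omega_{vu}$ completes the proof.
\end{proof}

\textbf{Sets of Moderate Probability.}
The factor $\kappa_{vu}/\kappa$ in Lemma~\ref{lem:count} can be exponentially large.
Property (b) of Lemma~\ref{lem:sweep} lets us avoid such pairs $(u,v)$ for most $X$.

\begin{lemma}\label{lem:moderate}
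If $\frac14\le\P(S)\le\frac12$, then $\P(\partial S)\ge N^{-10}\Gamma^{-36k}$.
\end{lemma}

\begin{proof}
Let $E$ be the event that $X\in S$ and $X^C\notin S$ for some $C\in\cD$.
Fix an ordering of the edges of $G$, and number the cycles of $\cD$ by their least edges.
There are at most $M/4\le N^2/16$ cycles.
Let $X_t$ and $Y_t$ be obtained by reversing the first $t$ of them, or all of them if there are fewer than $t$.
The map $(X,Y,\cD)\mapsto(X_t,Y_t,\cD)$ is an involution that preserves~\eqref{eq:law}.
Hence $\Pr(X_{t-1}\in S,\ X_t\notin S)\le\Pr(E)$ for every $t\ge1$.
The sequence $X_t$ runs from $X$ to $Y$, and $\Pr(X\in S,\ Y\notin S)\ge3/16$.
It follows that
\[
\Pr(E)\ge3/N^2.
\]

Put $\eta=N^{-4}\Gamma^{-4k}$, and call an ordered pair $(u,v)$ \emph{scarce} if $\kappa_{uv}<\eta\kappa$.
Let $E'$ be the event that, for some scarce pair, $X$ has a directed path from $u$ to $v$ with at most $4k$ edges.
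Such an $X$ lies in $(\Omega_{uv})^{+4k}$, so~\eqref{eq:ball} gives
\[
\Pr(E')\le N^2\Gamma^{4k}\eta=1/N^2 .
\]
If $(u,v)$ is not scarce, then $\kappa_{vu}\le\kappa/\eta$ by Lemma~\ref{lem:concave}.

Suppose $E$ occurs and $E'$ does not.
Apply Lemma~\ref{lem:sweep} to a cycle $C$ witnessing $E$.
The sequence starts in $S$ and ends outside $S$, so one of its terms lies in $\partial S$, and this term is not $X^C$.
Thus either $X\in\partial S$, or $X^{C[u,v]}\in(\partial S)^{+32k}$ for some pair $(u,v)$ that is not scarce.
By Lemma~\ref{lem:count}, \eqref{eq:ball} and a union bound over these pairs,
\[
\frac2{N^2}\le\P(\partial S)+N^2\cdot\frac{N^2\Gamma^{32k}\,\P(\partial S)}{\eta}\le2N^8\Gamma^{36k}\,\P(\partial S).\qedhere
\]
\end{proof}

\textbf{Small Sets.}
We now write $\P$ as a mixture of distributions of the form~\eqref{eq:model} with other weights, and apply Lemma~\ref{lem:moderate} to those.
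This is a discrete form of the localization method for proving expansion~\cite{Eld,LV,CE}.
It works here because a polynomial change in the weights is enough to concentrate the distribution on any chosen state.

\begin{lemma}\label{lem:small}
If $\P(S)\le\frac12$, then $\P(\partial S)\ge\Gamma^{-108k-6}\,\P(S)$.
\end{lemma}

\begin{proof}
Let $R$ be the least integer with $3^R\ge KM$.
Draw a hidden matrix $X$ from $\P$.
A \emph{report} on an edge $e$ equals the entry of $X$ at $e$ with probability $3/4$, and equals the opposite value otherwise.
Given $X$, reports are independent.
Let $c_e$ be the number of 1's minus the number of 0's reported on $e$ so far.
Treat the edges in turn, requesting reports on $e$ one at a time until $|c_e|=R$.
This process ends almost surely.

At every stage, the posterior law $\P'$ of $X$ is~\eqref{eq:model} with weights $w_e3^{c_e}$.
These have pattern $G$ and ratio at most $K9^R\le9K^3M^2\le K^3N^4$.
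So Lemma~\ref{lem:moderate} applies to $\P'$ with $\Gamma^3$ in place of $\Gamma$.

Declare \emph{success} at the first stage, possibly the initial one, at which $\P'(S)\ge1/4$.
One report multiplies the odds of $S$ by at most 3, and initially $\P(S)\le1/2$.
Hence $\P'(S)\le1/2$ at success, and at that stage
\begin{equation}\label{eq:success}
\P'(\partial S)\ge N^{-10}\Gamma^{-108k}.
\end{equation}

To bound the probability of success, let the process run to its end.
By the gambler's ruin formula, given $X$, the probability that every counter ends at $R$ where $X$ has a 1 and at $-R$ where $X$ has a 0 is
\[
(1+3^{-R})^{-M}\ge(1+1/M)^{-M}>1/3.
\]
When this happens, the final posterior satisfies
\[
\frac{\P'(B)}{\P'(X)}\le(K3^{-R})^{d_H(X,B)}\le M^{-d_H(X,B)}\qquad(B\in\Omega).
\]
Summing over $B$ gives $\P'(X)\ge(1+1/M)^{-M}>1/3$.
If also $X\in S$, success must have occurred.
So success has probability at least $\P(S)/3$.

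Stop at success, or at the end if there is none.
The expectation of the stopped posterior is the prior $\P$.
By~\eqref{eq:success},
\[
\P(\partial S)\ge\tfrac13N^{-10}\Gamma^{-108k}\,\P(S),
\]
and $3N^{10}\le\Gamma^6$.
\end{proof}

\textbf{Conductance.}
Let $0<\P(S)\le1/2$.
Let $S_0$ be the set of states in $S$ from which the reversal of one chordless directed cycle leaves $S$.
By Lemma~\ref{lem:chord}, $\partial S\subseteq(S_0)^{+72k}$.
Together with~\eqref{eq:ball} and Lemma~\ref{lem:small}, this gives
\[
\P(S_0)\ge\Gamma^{-180k-6}\,\P(S).
\]
A chordless cycle has length $2p$ with $p\le k$, and $p\le q$ because $G$ is $q$-admissible.
Algorithm~\ref{alg:swap} reverses a given chordless directed cycle with probability at least
\[
\frac1N\cdot\frac1{M^p}\cdot\frac1{1+K^p}\ge\Gamma^{-k-1}.
\]
The conductance therefore satisfies
\[
\Phi=\min_{0<\P(S)\le1/2}\ \frac1{\P(S)}\sum_{A\in S,\,B\notin S}\P(A)p_{A\to B}\ \ge\ \Gamma^{-181k-7}.
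\]
Cheeger's inequality for reversible chains~\cite[Theorem~13.10]{LP} states that $\tau\le2/\Phi^2$.
Since $k\ge2$, we obtain $\tau\le\Gamma^{362k+15}\le\Gamma^{370k}$, which is the upper bound in Theorem~\ref{thm:main}. \qed

\section{Proof of the lower bounds}\label{app:lower}

\textbf{Finding a Bottleneck.}
The construction resembles the example of Matthews and Blumberg described in~\cite{DJM}, where two large sets of states meet at a narrow passage.
Here we create the passage through the choice of margins.

Suppose a cycle of $G$ consists of four consecutive, non-empty, vertex-disjoint paths $U,P,D,Q$.
Suppose that $P$ and $Q$ are separated and have $\ell$ vertices each, and that $U$ and $D$ are induced paths.
List the vertices of $G$ in the following order:
\begin{enumerate}
\item those of $U$, from one end to the other;
\item those of $P$ and then those of $Q$, each from the end next to $U$ to the end next to $D$;
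\item those of $D$, from one end to the other;
\item all remaining vertices.
\end{enumerate}
Let $s$ be the first vertex of $U$ and $t$ the last vertex of $D$.
Let $O$ orient every edge from its earlier end to its later end.
Call a directed path from $s$ to $t$ in $O$ a \emph{route}.

Choose the margins by lowering the out-degree of $s$ in $O$ by 1 and raising that of $t$ by 1.
The arcs of $O$ that are reversed in a state then form a unit flow from $s$ to $t$.
Since $O$ is acyclic, they form a single route.
So states correspond bijectively to routes.
A route is determined by its vertex set.
It consists of an initial segment of $U$, some vertices of $P$ or of $Q$ (possibly none), and a final segment of $D$.
It cannot meet both $P$ and $Q$.

Fix $\theta\ge1$.
Give an edge of the path $P$ or $Q$ weight $\theta$ if its entry in $O$ is 0, and weight $1/\theta$ if its entry is 1.
Give all other edges weight 1.
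The ratio is at most $\theta^2$.
The probability of a route is proportional to its \emph{mass} $\theta^r$, where $r$ is the number of edges of the paths $P$ and $Q$ that it uses.

Let $S$ be the set of routes meeting $P$.
Consider a step that alters at most $q$ rows and goes from a route with $g\ge1$ vertices in $P$ to a route outside $S$.
All $g+1$ edges of the first route at these vertices change.
Each row lies on at most two of them, so $g\le2q-1$.
There are at most $|U||D|\ell^{2q-1}$ such routes, and each has mass at most $\theta^{2q-2}$.

For a reversible chain, using the indicator of $S$ as a test function gives
\begin{equation}\label{eq:test}
\tau\ge\frac{\P(S)\,(1-\P(S))}{\sum_{A\in S,\,B\notin S}\P(A)p_{A\to B}}.
\end{equation}
So if $S$ and its complement both have mass at least $\mu$, every $\P$-reversible chain altering at most $q$ rows in a step has
\begin{equation}\label{eq:bottle}
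\tau\ge\frac{\mu}{2\,|U|\,|D|\,\ell^{2q-1}\,\theta^{2q-2}}.
\end{equation}

\textbf{Lower Bound in Theorem~\ref{thm:main}.}
Take a shortest cycle containing two separated paths $P,Q$ with $\lambda$ vertices each.
The two remaining pieces $U,D$ are non-empty.
They are induced paths, since a chord of either would shorten the cycle.
Each has at most $2\lambda+2$ vertices, since a longer induced path would contain two separated subpaths with $\lambda+1$ vertices.
One route contains all of $P$ and another contains all of $Q$.
We may therefore use~\eqref{eq:bottle} with $\theta=\sqrt K$, $\ell=\lambda$ and $\mu=\theta^{\lambda-1}$.
This gives the lower bound in~\eqref{eq:main}. \qed

\textbf{Proof of Corollary~\ref{cor:tri}.}
Case 1 is Proposition~\ref{prop:irr}, and case 3 is the upper bound in Theorem~\ref{thm:main}.
In case 2, take a member of $\mathcal F$ with large separation $\lambda$, and delete all vertices outside the cycle just chosen.
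The resulting member of $\mathcal F$ still has separation $\lambda$, and satisfies $2\lambda+2\le N\le6\lambda+4$.
Now apply the lower bound in~\eqref{eq:main}. \qed

\textbf{Proof of Theorem~\ref{thm:block}.}
If every component of $G_0$ is monotonic, the same holds for each blow-up.
A blow-up containing a cycle then has $\lambda=1$ and is 2-admissible, so Theorem~\ref{thm:main} applies.
For an acyclic blow-up there is only one state.

Otherwise some component has separated edges $ab$ and $a'b'$.
Take a shortest path between them, and name the vertices so that it joins $b$ to $b'$.
Its interior is a non-empty induced path avoiding all four vertices.
Take two copies of each interior vertex, forming paths $U$ and $D$.
Take $j+1$ copies of $b$ and $j$ copies of $a$, forming a path
\[
P=(b_0,a_1,b_1,\dots,a_j,b_j).
\]
Form $Q$ from $b'$ and $a'$ in the same way, and keep one copy of every other vertex.
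Then $U,P,D,Q$ form a cycle as required above, and $N\le4j+2|V(G_0)|$.

From a route containing all of $P$, we may omit any of the pairs $(a_i,b_i)$ with $1\le i<j$ and still have a route.
The same holds for $Q$.
Hence~\eqref{eq:bottle} applies with $\theta=1$ and $\mu=2^{j-1}$, and gives $\tau\ge2^{j-2}/N^{2q+1}$. \qed

\textbf{The Two Archipelagos.}
The example of Section~\ref{sec:example} is the last construction with $U=\{s\}$ and $D=\{t\}$ the shared islands.
The $b_i$ are species and the $a_i$ are islands.
Row $b_i$ has sum $j+1-i$, column $a_i$ has sum $i$, and columns $s$ and $t$ have sums $1$ and $n-1$.

Number the vertices $s,b_0,a_1,\dots,b_j,t$ from 0 to $n$.
Two of them are adjacent exactly when their numbers have opposite parity.
So the routes in $S$ correspond to the compositions of $n$ into odd parts, of which there are $F_n$.
Equally many routes meet $Q$, and there are no others.

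A step on two rows that leaves $S$ must use one row from each group, so it can change only columns $s$ and $t$.
It must therefore start from one of the $n/2$ routes $(s,b_i,t)$.
The numerator in~\eqref{eq:test} is $1/4$ and the denominator is at most $n/(4F_n)$.
Hence $\tau\ge F_n/n$.

\section{Proof of the curveball bounds}\label{app:curve}

\textbf{Heat-Bath Trades.}
We compare Dirichlet forms, as is done for equal weights in~\cite{CK,FQW}.
Fix two rows, and partition $\Omega$ into classes of matrices that agree outside them.
Let $f$ be a function on $\Omega$, and let $\bar f$ be its conditional mean on a class $\mathcal C$.
The checkerboard swap chain satisfies
\[
\sum_{\{A,B\}\subseteq\mathcal C}\P(A)p_{A\to B}\big(f(A)-f(B)\big)^2\le2\sum_{A\in\mathcal C}\P(A)\big(f(A)-\bar f\big)^2 .
\]
Sum over all classes and all pairs of rows.
The left side becomes the Dirichlet form of the swap chain.
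The right side becomes $2\binom m2$ times that of the heat-bath curveball.
This proves the first part of Proposition~\ref{prop:curve}.

\textbf{Uniformly Proposed Trades.}
Take two rows with sums $p$, and $n=2p$ columns with sums 1.
Give weight $K$ to the first $p$ cells of the first row, and weight 1 to all other cells.
Let $A$ be the state with 1's in the cells of weight $K$.
The proposal is uniform on all $\binom{2p}p$ states, and $\binom pj^2$ of them have weight $K^{-j}w(A)$.
The probability of leaving $A$ is therefore at most
\[
\binom{2p}p^{-1}\sum_{j=0}^p\binom pj^2K^{-j}\le(2p+1)\left(\frac{1+K^{-1/2}}2\right)^{2p},
\]
which is exponentially small when $K>1$.
Also $\P(A)\le1/2$ once $p^2\ge K$.
Applying~\eqref{eq:test} with $S=\{A\}$ proves the second part. \qed

\end{document}
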